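\documentclass[final,onecolumn]{IEEEtran}

\usepackage{amsmath, amssymb, enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\begin{IEEEproof}}{\end{IEEEproof}}

\newcommand{\U}{\mathbb{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\IF}{\mathbf{IF}\ }
\newcommand{\THEN}{\ \mathbf{THEN}\ }
\newcommand{\is}{\ \mathit{is}\ }
\newcommand{\AND}{\ \mathit{and}\ }

\begin{document}

\title{Multi-step Fuzzy Inference with Arbitrary t-norms: Asymptotic Periodicity, and Decidability\\ for Semialgebraic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study multi-step inference with finitely many Mamdani-Assilian rules whose outputs are aggregated by the maximum and fed back without defuzzification.
Matching, conjunction and implication may be interpreted by any three t-norms, so a derivation can pass through infinitely many states.
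We prove that, for every universum and all fuzzy sets, a derivation using $n$ different consequents becomes periodically non-increasing within $2^{O(n^3\log n)}$ steps.
It converges pointwise to a periodic sequence of period at most $n!$, and this bound is attained.
As a consequence, time can be eliminated from the stability and $k$-cycle problems.
For semialgebraic systems over the rationals, the reachability, stability and $k$-cycle problems posed by Guller are decidable, with no discretisation of the universum.
For a single t-norm and rational piecewise linear fuzzy sets, stability is PSPACE-complete in the G\"odel and {\L}ukasiewicz cases and EXPTIME-complete in the product case.
\end{abstract}

\section{Introduction}
\label{S1}

A fuzzy controller applies its rules once to each input.
In fuzzy reasoning, the inferred fuzzy sets become the inputs of the next step, and the rule base turns into a dynamical system.
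One then wants to know what this system can do in the long run, and whether its behaviour can be verified automatically.

Guller \cite{G1} has posed three problems of this kind for Mamdani-Assilian rules \cite{MA}: reachability, stability, and the existence of a $k$-cycle.
He reduces them to deduction in first-order G\"odel logic, and in \cite{G2} he treats the resulting clausal theories by hyperresolution, after replacing the universum with finitely many points.
All operations there are minima and suprema, and only finitely many fuzzy sets are derivable.
This finiteness is lost already for Larsen's method \cite{La}, where consequents are scaled instead of being cut.
In that case every finite part of the universum may give a wrong answer (Section \ref{S6}).
A change of the logic does not give a decision procedure either.
The standard tautologies of first-order Product logic are not recursively enumerable, and the hyperresolution calculus for this logic is complete only under an infinitary condition \cite{G3}.

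We show that finiteness is not needed.
Take any three t-norms for matching, conjunction and implication, any universum, and any fuzzy sets, and aggregate by the maximum.
After a number of steps bounded in terms of the number $n$ of different consequents alone, some state of the derivation lies below an earlier one.
From then on, the derivation consists of finitely many interleaved non-increasing sequences, and its limit has period at most $n!$ (Theorem \ref{T1}).
Since the bound does not depend on the data, stability and the existence of a $k$-cycle are expressed by first-order sentences which do not mention time (Theorem \ref{T2}).

For semialgebraic data, all three problems are therefore decidable (Corollary \ref{C1}).
This covers every combination of the G\"odel, {\L}ukasiewicz, product and nilpotent minimum t-norms with rational triangular, trapezoidal or spline fuzzy sets on a real interval.
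One can also compute exactly the parameters for which a semialgebraic family of systems is stable.
If the matching t-norm is left-continuous, one can decide stability for all initial fuzzy sets at once.
Finally, we determine the complexity of stability for each of the three basic t-norms, with rational piecewise linear fuzzy sets (Theorem \ref{T3}).

The closest earlier results concern the linear case.
If every rule has one antecedent and one continuous t-norm is used throughout, inference amounts to taking powers of a matrix.
These were studied by Thomason \cite{Th} for the minimum and by Pang \cite{Pa} for Archimedean t-norms.
Inequalities $A^{k+d}\leq A^k$ are known for matrices over commutative inclines; see \cite{CKR,HS} and the result of Han and Li quoted in \cite{HS}.
Theorem \ref{T1} gives a non-linear counterpart for linearly ordered truth values.
It resembles a well-quasi-order statement \cite{Hi}, but we need a uniform bound and obtain it by counting.

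Among non-linear maps, the continuous order-preserving subhomogeneous maps on the positive cone of $\mathbb{R}^n$ have asymptotically periodic bounded orbits, with periods below $3^n$ \cite{AGLN}.
The product of two antecedents is not subhomogeneous, however, and our maps need not be continuous.
Naaf \cite{Na} computes the least and greatest fixed points of polynomial systems over absorptive semirings, that is, the limits of the two extreme orbits.
Varonka and Watanabe \cite{VW} decide whether an orbit of a Bellman operator reaches its fixed point, provided that it starts at a comparable vector.
In our setting, comparability with an earlier state is proved for every orbit.

Section \ref{S2} defines the inference and reduces it to finitely many coordinates.
Section \ref{S3} establishes descent and convergence.
Section \ref{S4} eliminates time.
Section \ref{S5} treats the basic t-norms.
Section \ref{S6} presents two examples, and Section \ref{S7} concludes.

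\subsection{Preliminaries}

We write $[n]=\{1,\dots,n\}$.
Let $V$ be a linearly ordered set with the least element $0$.
The coordinates of $x\in V^n$ are denoted as $x(i)$.
Vectors and functions are ordered pointwise, and $\vee$ is the pointwise maximum.
For $\alpha\in V$, the vector $x\vee\alpha$ has the coordinates $\max(x(i),\alpha)$.
A permutation $\pi$ of $[n]$ \emph{sorts} $x$ iff $x(\pi(1))\geq\dots\geq x(\pi(n))$.
We put $\max\emptyset=0$.

A \emph{t-norm} is a commutative, associative, non-decreasing operation $T$ on $[0,1]$ with the neutral element $1$.
It satisfies $T(a,b)\leq\min(a,b)$.
The G\"odel, {\L}ukasiewicz and product t-norms are $\min(a,b)$, $\max(0,a+b-1)$ and $ab$.
The nilpotent minimum equals $\min(a,b)$ if $a+b>1$, and $0$ otherwise.

\section{Multi-step fuzzy inference}
\label{S2}

Fix a non-empty set $\U$, the universum, and a finite set of fuzzy variables.
Fuzzy sets are functions $\U\to[0,1]$, and $\one$ is the constant function $1$.
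An \emph{assignment} $e$ gives a fuzzy set $e(X)$ to each variable $X$.
A \emph{system} consists of three t-norms $T_1,T_2,T_3$ and a finite non-empty set $B$ of rules
\begin{equation*}
r:\quad \IF X_1\is A_1\AND\dots\AND X_m\is A_m\THEN Y\is C,\qquad m\geq 1.
\end{equation*}
A variable may occur in a rule several times.
The \emph{matching degree} of an antecedent and the \emph{firing degree} of $r$ are
\begin{equation*}
h_e(X,A)=\sup_{u\in\U}T_1(e(X)(u),A(u)),\qquad
\|r\|_e=T_2(h_e(X_1,A_1),\dots,h_e(X_m,A_m)).
\end{equation*}
The rule contributes the fuzzy set $u\mapsto T_3(\|r\|_e,C(u))$ to the variable $Y$.
One inference step replaces the value of each variable with the maximum of the contributions to it.
The \emph{derivation} from $e_0$ is the resulting infinite sequence $e_0,e_1,\dots$.
The choice $T_1=T_2=T_3=\min$ is the inference of \cite{G1,G2}.
In Larsen's method, $T_3$ is the product.

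We take the three problems in the following form.
\begin{itemize}
\item \emph{Reachability}: given variables $X_j$ and target fuzzy sets $A_j$, $j\in[m]$, is there $t$ such that $e_t(X_j)=A_j$ for all $j$?
\item \emph{Stability}: is there $t$ such that $e_{t+1}=e_t$?
\item \emph{$k$-cycle}: given $k\geq 1$ in binary, is there $t$ such that $e_{t+k}=e_t$?
\end{itemize}

Let $Y_i\is C_i$, $i\in[n]$, be the different expressions occurring as consequents in $B$.
So $n$ is at most the number of rules.
For an assignment $e$ and $x\in[0,1]^n$, we define
\begin{align*}
f(e)(i)&=\max\{\|r\|_e \mid r\in B\text{ has the $i$th consequent}\},\\
E(x)(X)(u)&=\max\{T_3(x(i),C_i(u)) \mid Y_i=X\}.
\end{align*}
We put $F=f\circ E:[0,1]^n\to[0,1]^n$ and $x_t=f(e_t)$.

\begin{lemma}
\label{L1}
\begin{enumerate}[\rm (i)]
\item $e_{t+1}=E(x_t)$ and $x_{t+1}=F(x_t)$. The derivation has a $k$-cycle iff $x_{t+k}=x_t$ for some $t$.
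\item $E$ and $F$ are monotone, and for all $x,y\in[0,1]^n$ and $\alpha\in[0,1]$,
\begin{equation}
\label{strat}
y\leq x\vee\alpha\ \Longrightarrow\ F(y)\leq F(x)\vee\alpha.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) $T_3$ is monotone, so it commutes with finite maxima.
This gives the first equation and hence the second.
For the last claim, apply $f$ to $e_{t+k}=e_t$, and $E$ to $x_{t+k}=x_t$.

(ii) Monotonicity is clear.
Every t-norm satisfies $T(a\vee\alpha,b\vee\alpha)\leq T(a,b)\vee\alpha$.
Indeed, if $a,b\geq\alpha$, the left side is $T(a,b)$.
Otherwise one of its arguments is $\alpha$, and it is at most $\alpha$.
Also $\sup_j(a_j\vee\alpha)\leq(\sup_j a_j)\vee\alpha$.
Since $F$ is composed of t-norms, suprema and constants, (\ref{strat}) follows.
\end{proof}

Property (\ref{strat}) says that degrees below a level cannot influence what happens above that level.
It is the only property of $F$ used to bound descent and periods.

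\section{Descent and convergence}
\label{S3}

\subsection{Stratified sequences}

For $x,y\in V^m$, we put
\begin{equation*}
d(x,y)=\max\{y(i)\mid y(i)>x(i)\}.
\end{equation*}
This is the least $\alpha$ with $y\leq x\vee\alpha$.
Hence $d(x,y)=0$ iff $y\leq x$, and $d(x,z)\leq d(x,y)\vee d(y,z)$.

A finite or infinite sequence $(x_t)$ in $V^m$ is \emph{stratified} iff $d(x_{j+1},x_{k+1})\leq d(x_j,x_k)$ whenever $j<k$ and these terms exist.
By (\ref{strat}), every orbit of $F$ is stratified.
The restriction of a stratified sequence to an arithmetic progression of indices is again stratified.
Moreover, the triangle inequality gives, for $p\geq1$,
\begin{equation}
\label{prog}
d(x_j,x_{j+p})\leq\alpha\ \Longrightarrow\ d(x_u,x_v)\leq\alpha\quad\text{whenever } j\leq u<v \text{ and } p \text{ divides } v-u.
\end{equation}

We measure how close $y$ is to lying below $x$ as follows.
If $y\leq x$, then $c(x,y)=\infty$.
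Otherwise $c(x,y)$ is the number of $i$ with $y(i)\geq d(x,y)$, so $1\leq c(x,y)\leq m$.
An index $t$ of a sequence is \emph{$r$-weak} iff $c(x_j,x_t)<r$ for all earlier indices $j$.

\begin{lemma}[Counting Lemma]
\label{L2}
Let $n\geq 1$, $K=5n\cdot n!$, and $1\leq r\leq n+1$.
A stratified sequence of length $W\geq1$ in $V^m$, $m\leq n$, has at most $K^{r-1}W^{1-1/r}$ indices which are $r$-weak.
\end{lemma}

\begin{proof}
We use induction on $r$, for all $m$ and $W$ simultaneously.
Only the first index is $1$-weak.
Let $r\geq 2$, and put $M=K^{r-2}W^{1-1/r}\geq 1$.
We have to show that at most $KM$ indices are $r$-weak.

\emph{Step 1: exceptional indices.}
For each $1\leq a<r$, put $W_a=\lceil W^{a/r}\rceil\leq W$, and cut the sequence into at most $2W/W_a$ consecutive blocks of length at most $W_a$.
By the induction hypothesis, the number of indices which are $a$-weak within their block is at most
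\begin{equation*}
\frac{2W}{W_a}\,K^{a-1}W_a^{1-1/a}=2K^{a-1}W\,W_a^{-1/a}\leq 2M.
\end{equation*}
Call an index \emph{exceptional} iff this happens to it for some $a$.
There are at most $2nM$ exceptional indices.

\emph{Step 2: indices which rise above a given one.}
Let $t$ be non-exceptional, let $1\leq a\leq\min(r-1,m)$, and let $\gamma$ be the $a$th largest coordinate of $x_t$, counted with multiplicity.
Let $R(t,a)$ be the set of all $r$-weak $v>t$ such that at least $a$ coordinates of $x_v$ exceed $\gamma$.
We claim that $|R(t,a)|\leq 2M$.

As $t$ is not $a$-weak within its block, there is $1\leq p\leq W_a-1<W^{a/r}$ with $c(x_{t-p},x_t)\geq a$.
Hence $d(x_{t-p},x_t)\leq\gamma$.
Consider a residue class modulo $p$ which meets $R(t,a)$, and let $v^*$ be its last member in $R(t,a)$.
Choose a set $I$ of $a$ coordinates on which $x_{v^*}$ exceeds $\gamma$.
Let $J$ consist of all indices of the class which lie in $(t,v^*]$.
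Then $|J|\leq 2W/p$, and by (\ref{prog}),
\begin{equation*}
x_v\leq x_u\vee\gamma\quad\text{for all } u<v \text{ in } J.
\end{equation*}
Taking $v=v^*$, we get $x_u(i)>\gamma$ for all $u\in J$ and $i\in I$.
The same inequality then gives $x_v(i)\leq x_u(i)$ for all $u<v$ in $J$ and $i\in I$.

Now delete the coordinates in $I$ from the sequence $(x_u)_{u\in J}$.
These coordinates never increase, so no value $d(x_u,x_v)$ with $u<v$ changes, and the new sequence is stratified.
They also exceed $\gamma\geq d(x_u,x_v)$, so every finite $c(x_u,x_v)$ drops by exactly $a$.
Thus each member of $J\cap R(t,a)$ is $(r-a)$-weak in the new sequence.
We apply the induction hypothesis and sum over at most $p$ classes:
\begin{equation*}
|R(t,a)|\leq p\,K^{r-a-1}\Big(\frac{2W}{p}\Big)^{1-\frac{1}{r-a}}
\leq 2K^{r-2}\,W\Big(\frac{p}{W}\Big)^{\frac{1}{r-a}}\leq 2M.
\end{equation*}
The last inequality holds because $p/W\leq W^{-(r-a)/r}$.

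\emph{Step 3: counting.}
For each non-exceptional $r$-weak index $v$, choose a permutation sorting $x_v$.
This splits these indices into at most $n!$ groups.
Let $t$ be the first index in the group of $\pi$, and $v$ another one.
Since $c(x_t,x_v)<r$, there is $a$ with
\begin{equation*}
x_v(\pi(a))=d(x_t,x_v)>x_t(\pi(a)).
\end{equation*}
The coordinates $\pi(1),\dots,\pi(a)$ of $x_v$ are all at least $d(x_t,x_v)$.
Hence $a\leq c(x_t,x_v)<r$ and $v\in R(t,a)$.
A group therefore has at most $1+2nM$ members.
Altogether, at most $2nM+n!(1+2nM)\leq KM$ indices are $r$-weak.
\end{proof}

\begin{lemma}[Period Lemma]
\label{L3}
The least period of an infinite periodic stratified sequence in $V^n$ is at most $n!$.
\end{lemma}

\begin{proof}
Let $(\xi_t)$ be the sequence and $q$ its least period.
By periodicity, $d(\xi_{j+1},\xi_{k+1})\leq d(\xi_j,\xi_k)$ holds for all $j,k$, in either order.
So $\xi_j=\xi_k$ implies $\xi_{j+1}=\xi_{k+1}$, and the sequence has exactly $q$ different terms.
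It suffices to show that no permutation sorts two of them.

Suppose that $\pi$ sorts $\xi_j\neq\xi_k$.
Let $a$ be the least position at which $\xi_j(\pi(a))\neq\xi_k(\pi(a))$, say $\alpha=\xi_k(\pi(a))<\xi_j(\pi(a))$.
By periodicity, we may assume $j<k$.
The two vectors agree at the positions before $a$, and $\xi_k$ is at most $\alpha$ at the others.
Thus $d(\xi_j,\xi_k)\leq\alpha$.
Put $p=k-j$ and $v=j+qp$, and note that $v>k$ since $q\geq2$.
By (\ref{prog}), $d(\xi_k,\xi_j)=d(\xi_k,\xi_v)\leq\alpha$.
But $d(\xi_k,\xi_j)\geq\xi_j(\pi(a))>\alpha$, a contradiction.
\end{proof}

\subsection{The limit of a derivation}

We return to the vectors $x_t=f(e_t)$.
A \emph{descent} is a pair $(s,p)$ with $s\geq0$, $p\geq 1$ and $x_{s+p}\leq x_s$.
By monotonicity, it implies $x_{t+p}\leq x_t$ for all $t\geq s$.

An ordinary limit does not record whether it is attained, and a discontinuous $F$ does not preserve it.
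We use a finer notion.
A \emph{ray} is a non-empty interval $[a,1]$ or $(a,1]$ in $[0,1]$, and a \emph{box} is a product of $n$ rays.
Under reverse inclusion, the rays form a linearly ordered set $\mathbb{L}$ with the least element $[0,1]$.
Its maximum operation is intersection.
We identify boxes with vectors in $\mathbb{L}^n$.
Given a descent $(s,p)$ and $t\geq s$, we put
\begin{equation*}
Q_t=\{y\in[0,1]^n\mid y\geq x_{t+mp}\text{ for some }m\geq 0\}.
\end{equation*}

\begin{lemma}[Box Lemma]
\label{L4}
\begin{enumerate}[\rm (i)]
\item $Q_t$ is the smallest box, under inclusion, which contains $x_t$ and is mapped into itself by $F^p$.
\item $(Q_t)_{t\geq s}$ is a stratified sequence in $\mathbb{L}^n$, and $Q_{t+p}=Q_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
The sequence $(x_{t+mp})_m$ is non-increasing.
Hence $Q_{t+p}=Q_t$, and $Q_t$ is the product of the rays $\bigcup_m[x_{t+mp}(i),1]$.
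By monotonicity, $F^p$ maps $Q_t$ into itself.
Any box with the two properties in (i) contains all $x_{t+mp}$ and is closed upwards, so it includes $Q_t$.

For stratification, let $R$ be a ray with $Q_k\leq Q_j\vee R$ in $\mathbb{L}^n$.
This means $Q_j\cap R^n\subseteq Q_k$, and we have to show $Q_{j+1}\cap R^n\subseteq Q_{k+1}$.
Let $y\in Q_{j+1}\cap R^n$ and $\alpha=\min_i y(i)\in R$.
For some $m$, we have $y\geq x_{j+1+mp}\vee\alpha$.
The vector $x_{j+mp}\vee\alpha$ lies in $Q_j\cap R^n\subseteq Q_k$.
So $x_{k+m'p}\leq x_{j+mp}\vee\alpha$ for some $m'$.
By (\ref{strat}), $x_{k+1+m'p}\leq x_{j+1+mp}\vee\alpha\leq y$, that is, $y\in Q_{k+1}$.
\end{proof}

We denote $N(n)=(5n\cdot n!)^{n(n+1)}$, which is $2^{O(n^3\log n)}$.

\begin{theorem}[Descent and Convergence]
\label{T1}
Consider a derivation of a system with $n$ different consequents, for arbitrary t-norms, universum and fuzzy sets.
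\begin{enumerate}[\rm (i)]
\item There is a descent $(s,p)$ with $s+p\leq N(n)$. Consequently, $e_{t+p}\leq e_t$ for all $t>s$.
\item There is $1\leq q\leq n!$ such that, for every $j$, the sequence $(e_{j+mq})_m$ converges pointwise.
If the three t-norms are continuous, the convergence is uniform and the limits form a cycle of the inference.
\item For every $n$, some system with $n$ different consequents has a periodic derivation with the least period $n!$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Suppose that $x_0,\dots,x_{W-1}$ contains no descent.
Then all its indices are $(n+1)$-weak.
Lemma \ref{L2} gives $W\leq K^nW^{1-1/(n+1)}$, that is, $W\leq N(n)$.
So $x_0,\dots,x_{N(n)}$ contains a descent.
The second claim follows by applying $E$.

(ii) By Lemmata \ref{L3} and \ref{L4}, the sequence $(Q_t)$ has a least period $q\leq n!$, which divides $p$.
For $t\geq s$, monotonicity of $E$ gives
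\begin{equation*}
\lim_{m\to\infty}e_{t+1+mp}(X)(u)=\inf_{y\in Q_t}E(y)(X)(u).
\end{equation*}
The right side depends on $t$ only modulo $q$.
Thus $(e_{t+1+mq})_m$ consists of $p/q$ interleaved sequences with a common pointwise limit.
In the same way, $(x_{t+mq})_m$ converges to $\inf Q_t$.
Continuous t-norms are uniformly continuous, so in that case $E$ and $f$ are continuous for the uniform distance between assignments.
The convergence is then uniform, and we may pass to the limit in $e_{t+1}=E(f(e_t))$.

(iii) The system is constructed in Subsection \ref{S6.2}.
\end{proof}

\section{Elimination of time}
\label{S4}

With an instance of our problems we associate a classical two-sorted structure $\mathfrak{M}$.
Its sorts are $\U$ and $[0,1]$.
It has the order and the constants $0,1$ on $[0,1]$, the three t-norms, and the finitely many fuzzy sets occurring in $B$, in $e_0$ and among the targets.
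It has no sort for time.

Suprema of definable families are definable in $\mathfrak{M}$.
Hence so are $x_0$, the map $F$, and, for each fixed $t$, the map $F^t$ and the vector $x_t$.
A box is specified by $n$ endpoints and $n$ flags from $\{0,1\}$, so quantification over boxes is first-order.

\begin{theorem}[Elimination of Time]
\label{T2}
\begin{enumerate}[\rm (i)]
\item From $k$ and the syntactic form of $B$, one can construct a first-order sentence $\Phi_k$ such that, for all t-norms, universa and fuzzy sets,
the derivation has a $k$-cycle if and only if $\mathfrak{M}\models\Phi_k$.
The construction takes time polynomial in $k$, $N(n)$ and the size of $B$.
The number of quantifier alternations of $\Phi_k$ is bounded by an absolute constant.
\item Let a given formula define in $\mathfrak{M}$ a downward closed set $D\subseteq[0,1]^n$.
Then $\{t\mid x_t\in D\}$ is ultimately periodic, and it can be computed using finitely many queries to the first-order theory of $\mathfrak{M}$.
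\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $(s,p)$ be a descent.
We claim that there is a $k$-cycle if and only if
\begin{equation}
\label{cyc}
\exists y\ \big(y\in Q_s\ \wedge\ y\leq x_s\ \wedge\ F^p(y)=y\ \wedge\ F^k(y)=y\big).
\end{equation}

($\Longrightarrow$) We have $x_{t+k}=x_t$ for all large $t$.
For large $m$, therefore,
$x_{s+mp}\geq x_{s+(m+1)p}\geq x_{s+(m+k)p}=x_{s+mp}$.
So $y=x_{s+mp}$ satisfies (\ref{cyc}).

($\Longleftarrow$) From $y\leq x_s$ and $F^p(y)=y$, we get $y\leq x_{s+mp}$ for all $m$.
From $y\in Q_s$, we get $y\geq x_{s+mp}$ for some $m$.
Hence $y$ lies on the orbit, and $F^k(y)=y$ gives a $k$-cycle.

By Lemma \ref{L4}(i), the condition $y\in Q_s$ may be replaced with the following one:
every box which contains $x_s$ and is mapped into itself by $F^p$ contains $y$.
This turns (\ref{cyc}) into a first-order sentence $\Psi_{s,p}$.
By Theorem \ref{T1}(i), we can take
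\begin{equation*}
\Phi_k=\bigvee_{s\geq0,\ p\geq1,\ s+p\leq N(n)}\big(x_{s+p}\leq x_s\ \wedge\ \Psi_{s,p}\big).
\end{equation*}
The vector $x_0$ and the graph of $F$ have definitions of polynomial length with a fixed pattern of quantifier blocks.
The graph of $F^t$ is a conjunction of $t$ copies of the latter definition, with the intermediate vectors quantified existentially.
After renaming bound variables, a conjunction or disjunction of formulae with the same pattern has that pattern again.
This gives the stated bounds.

(ii) Find a descent $(s,p)$, and test $x_t\in D$ for $t<s$.
For each $s\leq t<s+p$, ask whether $D$ meets $Q_t$.
If it does not, no $x_{t+mp}$ belongs to $D$.
If it does, some $x_{t+mp}$ belongs to $D$, since $D$ is downward closed.
The least such $m$ is found by successive queries, and all larger $m$ have the same property.
\end{proof}

An instance is \emph{semialgebraic} iff $\U$ is a subset of some $\mathbb{R}^l$, and $\U$ and the graphs of all functions of $\mathfrak{M}$ are given by Boolean combinations of polynomial inequalities with rational coefficients.
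A \emph{semialgebraic family} is defined in the same way with additional real parameters, ranging over a set given by such inequalities.

We use three known results.
The ordered field of reals has effective quantifier elimination \cite{Ta}.
Its sentences with a bounded number of quantifier alternations are decidable in polynomial space \cite{Re}.
The monadic second-order theory of $(\mathbb{N},<)$ is decidable \cite{Bu}.

\begin{corollary}
\label{C1}
For semialgebraic instances, the following holds.
\begin{enumerate}[\rm (i)]
\item Stability and the $k$-cycle problem are decidable in exponential space.
\item Reachability is decidable.
So is every monadic second-order property of $(\mathbb{N},<)$ expanded by predicates $\{t\mid e_t(X)\leq A\}$ and $\{t\mid e_t(X)\geq A\}$, for given semialgebraic fuzzy sets $A$.
\item In a semialgebraic family, the set of parameters for which there is a $k$-cycle is semialgebraic and computable.
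\item If $T_1$ is left-continuous, it is decidable whether the derivation from every assignment, semialgebraic or not, has a $k$-cycle.
\end{enumerate}
\end{corollary}

\begin{proof}
Translate $\Phi_k$ into the language of the reals.
The result has exponential length and boundedly many alternations, which gives (i).
Leaving the parameters free and eliminating quantifiers gives (iii).

(ii) The sets $\{x\mid E(x)(X)\leq A\}$ and $\{x\mid E(x)(X)\not\geq A\}$ are definable and downward closed.
We have $e_{t+1}=E(x_t)$, and $e_0$ can be tested directly.
By Theorem \ref{T2}(ii), the predicates are effectively ultimately periodic, hence effectively definable in monadic second-order logic over $(\mathbb{N},<)$.
Reachability asks whether an intersection of such predicates is non-empty.

(iv) We use greatest solutions of relational equations, as in \cite{Sa}.
Let $g$ give a number $g(X,A)\in[0,1]$ to each antecedent of $B$, and put
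\begin{equation*}
e^g(X)(u)=\max\{a\in[0,1]\mid T_1(a,A(u))\leq g(X,A)\text{ for every antecedent }X\is A\}.
\end{equation*}
The maximum exists by left-continuity, and the assignments $e^g$ form a semialgebraic family.
Let $e$ be any assignment and $g=h_e$.
Then $e\leq e^g$, so $g\leq h_{e^g}\leq g$.
Thus the derivations from $e$ and $e^g$ coincide from time $1$ on, and (iii) applies.
\end{proof}

Theorem \ref{T2} also applies to data definable without parameters in the real exponential field, such as Gaussian fuzzy sets with rational coefficients.
The theory of this field is decidable if Schanuel's conjecture holds \cite{MW}.
Under this conjecture, the three problems are decidable for such data as well.

\section{Complexity for the basic t-norms}
\label{S5}

Let $T$ be the G\"odel, {\L}ukasiewicz or product t-norm.
In a \emph{$T$-instance}, $T_1=T_2=T_3=T$, the universum is a closed interval, and the fuzzy sets are continuous and piecewise linear.
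They are given by their breakpoints, including the endpoints, with rational coordinates in binary.
Finite universa with rational membership degrees are treated in the same way.

By continuity and associativity of $T$,
\begin{equation}
\label{coef}
h_{E(x)}(X,A)=\max\{T(x(i),c_{i,A})\mid Y_i=X\},\qquad c_{i,A}=\sup_{u\in\U}T(C_i(u),A(u)).
\end{equation}
Each $c_{i,A}$ is the maximum of a piecewise linear or piecewise quadratic function with rational data.
It is therefore rational and computable in polynomial time, and so are the coordinates of $x_0$.
We call all these numbers the \emph{constants} of the instance.
In the product case, (\ref{coef}) shows that each coordinate of $F^p$ is a maximum of finitely many monomials with coefficients in $[0,1]$.

The next lemma finds the limit after a descent.
Its separation of a cyclic part from an acyclic one is related to Naaf's description of greatest fixed points \cite{Na}.

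\begin{lemma}
\label{L5}
Let each coordinate of $G:[0,1]^n\to[0,1]^n$ be a maximum of finitely many monomials with coefficients in $[0,1]$.
Let $G(z)\leq z$, $y_m=G^m(z)$ and $\ell=\lim_m y_m$.
For $S\subseteq[n]$, take the vector equal to $z$ on $S$ and to $0$ elsewhere, apply $w\mapsto w\vee G(w)$ to it $n$ times, and call the result $w_S$.
\begin{enumerate}[\rm (i)]
\item $\ell$ is the greatest of those $w_S$ which are fixed points of $G$.
\item $y_m=\ell$ for some $m$ if and only if $y_n$ and $\ell$ have the same zero coordinates.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) $G$ is continuous and monotone, so $\ell$ is its greatest fixed point below $z$.
All $w_S$ lie below $z$.
It remains to show $w_S=\ell$ for $S=\{i\mid\ell(i)=z(i)\}$.
For this $S$, the starting vector lies below $\ell$, and so do all its iterates.

For each $i$ with $\ell(i)>0$, choose a monomial of the $i$th coordinate of $G$ whose value at $\ell$ is $\ell(i)$.
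Draw an edge from $i$ to each variable $j$ of this monomial.
Along an edge, $\ell(j)\geq\ell(i)>0$.
If the edge lies on a cycle, then $\ell(j)=\ell(i)$.
Its monomial then has the form $x(j)\mu(x)$ with $\mu(\ell)=1$.
As $y_m\geq\ell$, we get $\mu(y_m)=1$ and $y_{m+1}(i)\geq y_m(j)$ for all $m$.
Going round a cycle of length $\lambda$ through $i$ gives $y_{m+\lambda}(i)\geq y_m(i)$ for all $m$.
The non-increasing sequence $(y_m(i))_m$ is thus constant, and $i\in S$.

Hence the graph has no cycle outside $S$.
The coordinates in $S$ and the zero coordinates of $\ell$ are correct from the start.
Any other coordinate is correct one round after all its successors are.
So $n$ rounds suffice.

(ii) The set of zero coordinates of $y_m$ grows with $m$ and determines that of $y_{m+1}$.
It is therefore constant from $m=n$ on.
All $y_m(i)$ are products of members of one finite subset of $[0,1]$.
Only finitely many values of such products exceed a given positive number, so every positive $\ell(i)$ is attained.
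\end{proof}

For lower bounds, we use a theorem of Siegelmann and Sontag \cite{SS}.
Let $\operatorname{sat}(a)=\min(1,\max(0,a))$.
For every deterministic Turing machine, there is a finite recurrent network with rational weights and the activation function $\operatorname{sat}$ which starts in the zero state and reads the input word from two binary lines.
If the machine does not halt, a designated neuron stays at $0$.
If it halts, this neuron takes the value $1$ after a number of steps polynomial in the running time and the input length.

We represent the neurons by differences, as is usual in tropical descriptions of neural networks \cite{ZNL}.
A simulation of counter machines by max-plus maps, also through differences, appears in \cite{Mo}.

\begin{lemma}[Simulation Lemma]
\label{L6}
Fix a deterministic Turing machine.
From an input word one can construct, in polynomial time, a product instance with constant fuzzy sets and two variables $X,Y$ with the following properties.
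If the machine does not halt, then $e_t(X)\neq e_t(Y)$ for all $t$.
If it halts, then $e_t(X)=e_t(Y)$ for all $t$ beyond a polynomial in the running time and the input length.
\end{lemma}

\begin{proof}
Feed the two input lines of the network from shift registers.
Add a neuron, numbered $1$, which starts at $1$ and is updated to $\operatorname{sat}$ of its own value minus that of the designated neuron.
We obtain a recurrence $z_{t+1}=\operatorname{sat}(Hz_t+b)$, where $z_0$ has entries in $\{0,1\}$, and the entries of $H$ and $b$ come from a fixed finite set of rationals.
If the machine does not halt, $z_t(1)=1$ for all $t$.
Otherwise $z_t(1)=0$ beyond a polynomial bound as above.

Let $D$ be a fixed common denominator of these entries.
We maintain natural numbers $w_0>0$, $w_i^+$, $w_i^-$ such that $z(i)=(w_i^+-w_i^-)/w_0$.
Initially, $w_0=1$, $w_i^+=z_0(i)$ and $w_i^-=0$.
Write
\begin{equation*}
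\sum_j DH_{ij}(w_j^+-w_j^-)+Db(i)\,w_0=L_i^+-L_i^-,
\end{equation*}
where $L_i^+,L_i^-$ are non-zero linear forms in the $w$'s with bounded natural coefficients.
To make them non-zero, add $w_0$ to both.
The update
\begin{equation*}
w_0\leftarrow Dw_0,\qquad w_i^+\leftarrow\min(L_i^+,L_i^-+Dw_0),\qquad w_i^-\leftarrow\min(L_i^+,L_i^-)
\end{equation*}
preserves the representation, because the new $w_i^+-w_i^-$ is $L_i^+-L_i^-$ truncated to $[0,Dw_0]$.

Represent each $w$ by a fuzzy variable with the constant value $2^{-w}$.
A rule all of whose fuzzy sets are $\one$ multiplies the values of its input variables, so it computes a linear form in the exponents.
Aggregation takes the minimum of the exponents.
Hence two rules for each variable suffice to perform the update.
Let $X$ and $Y$ represent $w_1^+$ and $w_1^-$.
\end{proof}

\begin{theorem}
\label{T3}
\begin{enumerate}[\rm (i)]
\item For G\"odel instances and for {\L}ukasiewicz instances, reachability, stability and the $k$-cycle problem are PSPACE-complete.
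\item For product instances, stability and the $k$-cycle problem are EXPTIME-complete.
\item For product instances, it is undecidable whether two given variables have equal values at some time.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $D$ be the product of the denominators of the constants.
By (\ref{coef}), all $x_t$ lie in $\{0,1/D,\dots,1\}^n$.
So the orbit can be followed for $(D+1)^n+k$ steps in polynomial space, and it has entered its cycle after $(D+1)^n$ steps.
A test $E(x_t)(X)=A$ compares two piecewise linear functions and takes polynomial time.

For hardness, take a deterministic machine working in polynomial space.
Arrange that, on acceptance, it stays in one prescribed configuration, and on rejection, it alternates between two states for ever.
Write configurations as words, with the state attached to the scanned symbol.
Introduce a variable for each position and letter, with the constant value $1$ if the letter stands at the position, and $0$ otherwise.
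The next letter at a position is determined by at most three current letters, and each such dependence is a rule with the fuzzy sets $\one$.
The machine accepts iff the derivation is stable, and also iff it reaches the accepting configuration.

(ii) \emph{Upper bound.}
Let $c_1,\dots,c_m$ be the non-zero constants, with numerators and denominators at most $2^L$, $L\geq2$.
Store each computed number either as $0$ or by the exponents of a product $\prod_j c_j^{a_j}$.
One application of $F$ adds at most polynomially many bits to the exponents.
After exponentially many applications, they have exponentially many bits.

Such products are compared by means of linear forms in logarithms, as in \cite{ESY}.
By the Baker-W\"ustholz theorem \cite{BW}, there is an absolute constant $\kappa$ with the following property.
For integers $|a_j|\leq P$, $P\geq3$, the number $\Lambda=\sum_j a_j\ln c_j$ either is zero or satisfies $\ln|\Lambda|\geq-(\kappa mL)^{\kappa m}\ln P$.
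So exponentially many digits of the logarithms determine the sign of $\Lambda$, and one comparison takes exponential time.

By Theorem \ref{T1}(i), we find a descent $(s,p)$ with exponentially many applications of $F$ and comparisons.
We apply Lemma \ref{L5} to $G=F^p$ and $z=x_s$, trying all $2^n$ sets $S$.
This gives $\ell$ and decides whether $\ell$ is attained.
By the proof of (\ref{cyc}), there is a $k$-cycle iff $\ell$ is attained and $F^k(\ell)=\ell$.
The total time is exponential.

\emph{Lower bound.}
Given a language in EXPTIME, take a machine which halts in exponential time on its members and does not halt on other words.
By Lemma \ref{L6}, for a suitable $m$ polynomial in the input length, the word belongs to the language iff $e_{2^m}(X)=e_{2^m}(Y)$.

Add a binary counter, initially zero, with variables $b_0,\dots,b_m$ for its bits and $\bar b_0,\dots,\bar b_m$ for their complements.
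The next value of $b_i$ is
\begin{equation*}
\bigvee_{j<i}b_i\bar b_j\ \vee\ \bar b_i\prod_{j<i}b_j,
\end{equation*}
and that of $\bar b_i$ is obtained by exchanging $b_i$ and $\bar b_i$.
This takes polynomially many rules.
Add the antecedent $\bar b_m\is\one$ to every rule introduced so far.
The values up to time $2^m$ do not change, and afterwards all these variables are $0$.
Finally, add variables $X',Y'$, initially $0$, and the rules
\begin{align*}
&\IF b_m\is\one\AND X\is\one\THEN X'\is\one, &&\IF Y'\is\one\THEN X'\is\one,\\
&\IF b_m\is\one\AND Y\is\one\THEN Y'\is\one, &&\IF X'\is\one\THEN Y'\is\one.
\end{align*}
From time $2^m+1$ on, $X'$ and $Y'$ exchange the values $e_{2^m}(X)$ and $e_{2^m}(Y)$ at every step.
The derivation is stable iff these values are equal.

(iii) Apply Lemma \ref{L6} to a machine with an undecidable halting problem.
\end{proof}

Part (iii) is close to the simulation in \cite{Mo}.
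We include it to show that the fixed targets in Corollary \ref{C1}(ii) cannot be replaced with variables.

\section{Examples}
\label{S6}

\subsection{A system without a finite approximation}
\label{S6.1}

Let $\U=[0,1]$, $T_1=T_2=\min$, and let $T_3$ be the product.
For parameters $0<\theta<1$ and $0<\beta<1$, put $A(u)=\min(1,\theta+u)$ and $C(u)=1-u$.
The rules are
\begin{equation*}
\IF X\is A\THEN X\is C,\qquad
\IF Y\is\one\THEN X\is C,\qquad
\IF Y\is\one\THEN Y\is\one.
\end{equation*}
Initially, $X$ has the value $\one$ and $Y$ has the constant value $\beta$.
Then $x_0=(1,\beta)$ and $F(a,b)=(\max(g(a),b),b)$, where
\begin{equation*}
g(a)=\sup_{u\in\U}\min(a(1-u),A(u))=
\begin{cases}
a&\text{if }a\leq\theta,\\
a(1+\theta)/(1+a)&\text{if }a>\theta.
\end{cases}
\end{equation*}
For $a>\theta$, we have $\theta<g(a)<a$, and the iterates of $g$ tend to $\theta$.
The pair $(0,1)$ is a descent.
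The box $Q_0$ is $[\beta,1]^2$ if $\beta>\theta$, and $(\theta,1]\times[\beta,1]$ if $\beta\leq\theta$.
By (\ref{cyc}), the derivation is stable exactly when $\beta>\theta$.
The time at which it stabilises is unbounded as $\beta$ decreases to $\theta$.

Now replace $\U$ with any non-empty finite subset.
There is $\varepsilon>0$ below all its positive points.
The first coordinate $a_t$ of $x_t$ is still non-increasing and at least $\beta$.
Each $a_{t+1}$ equals $a_t$, or is one of the finitely many numbers $\beta$ and $A(u)$, or is at most $(1-\varepsilon)a_t$.
Hence the derivation is stable.
For $\beta\leq\theta$, every finite subset of the universum thus gives the wrong answer.

\subsection{A cycle of length $n!$}
\label{S6.2}

Let $\U$ have one point, so that fuzzy sets are numbers.
Let $T_1$ be the nilpotent minimum and $T_2=T_3=\min$.
Choose $\frac12>v_1>\dots>v_n>v_{n+1}=0$, and put $A_k=1-v_{k+1}$.
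Then $T_1(v_l,A_k)$ is $v_l$ if $l\leq k$, and $0$ otherwise.

Encode a permutation $\pi$ of $[n]$ by digits $\delta_k\in\{0,\dots,n-k\}$, where $\delta_k$ counts the numbers smaller than $\pi(k)$ which are not among $\pi(1),\dots,\pi(k-1)$.
Read the digits as a mixed radix number with the least significant digit $\delta_1$.
Let $\pi'$ be the permutation obtained by adding $1$ modulo $n!$.
The map $\pi\mapsto\pi'$ is a single cycle of length $n!$, and $\pi'(k)$ depends only on $\pi(1),\dots,\pi(k)$.

For every permutation $\rho$ and every $k\in[n]$, take the rule
\begin{equation*}
\IF X_{\rho(1)}\is A_1\AND\dots\AND X_{\rho(k)}\is A_k\THEN X_{\rho'(k)}\is\one.
\end{equation*}
There are $n$ different consequents.
Let $e^\pi$ be the assignment with $e^\pi(X_{\pi(l)})=v_l$ for all $l$.
Under $e^\pi$, the displayed rule has a positive firing degree iff $\pi^{-1}(\rho(l))\leq l$ for all $l\leq k$, that is, iff $\rho$ and $\pi$ agree on $[k]$.
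In that case the degree is $v_k$, and the output variable is $X_{\pi'(k)}$.
One inference step therefore takes $e^\pi$ to $e^{\pi'}$.
This proves Theorem \ref{T1}(iii).

No two of the $n!$ vectors of this cycle are comparable.
So the bound in Theorem \ref{T1}(i) cannot be lowered below $n!$ either.

\section{Conclusions}
\label{S7}

With aggregation by the maximum and without defuzzification, multi-step Mamdani-Assilian inference is asymptotically periodic for all t-norms.
The reason is that low degrees cannot influence higher ones, which forces a descent within a time depending only on the number of consequents.
This takes the place of the finiteness on which \cite{G2} relies.
It yields decision procedures for the three problems of \cite{G1} for all semialgebraic systems, and it gives the upper bound in the EXPTIME-completeness of stability for the product t-norm.

Three quantitative questions remain open.
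The best descent bound lies between $n!$ and $2^{O(n^3\log n)}$.
Our cycle of length $n!$ uses a discontinuous t-norm, and the largest period for continuous ones may be smaller.
Finally, we have given no upper bound on the complexity of reachability for general semialgebraic systems.

\end{document}
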